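# A Short Proof That Fictitious Play Can Be Exponentially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fictitious play is the learning procedure in which each player repeatedly chooses a best response to the past play of the opponent. In constant-sum games, its empirical frequencies approach the set of Nash equilibria. Brandt, Fischer, and Harrenstein showed that it can nevertheless avoid all equilibrium actions for exponentially many rounds, even in symmetric constant-sum win-lose-tie games. We give a short and elementary proof of this theorem that needs neither an explicit equilibrium nor an induction over the rounds. We also show that the theorem necessarily depends on how ties between best responses are broken, and that this dependence disappears once integer payoffs between −3 and 3 are allowed.

## 1 Introduction

One way to justify Nash equilibrium is to show that players can reach it by following a simple rule. The classic candidate is *fictitious play (FP)*, proposed by Brown [4]: always choose an action that would have done best against everything the opponent has played so far. Robinson [7] proved that in constant-sum games the resulting frequencies approach equilibrium.

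How convincing this justification is depends on how long the players have to wait. Brandt, Fischer, and Harrenstein [3] showed that exponentially many rounds may pass before anyone uses an action that occurs in an equilibrium. With payoffs of very different magnitudes, three actions suffice for this. Their main theorem says that it can happen even in symmetric constant-sum games where every outcome is a win, a loss, or a tie.

In this paper, we give a simpler proof of that theorem. We list the actions that FP is meant to play, and give each of them a *guard*: an action that beats it, loses to its predecessors on the list, and ties with everything else. No listed action can occur in an equilibrium strategy, because the guard of the first one to occur would exploit it. FP, on the other hand, remembers the early losses of each guard, and the time needed to make up for them doubles from one guard to the next.

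## 2 Related Work

The closest work is the original proof [3, Theorem 3], and we know of no other. (Numbering and comparisons refer to the conference version.) Our game is a variant of the one used there. The opening action that creates a lasting tie, the triangular pattern of payoffs, and the blocks of doubling length are all due to Brandt et al.

Our contribution is a simpler argument. The original proof exhibits a mixed equilibrium with geometrically decreasing probabilities, which must be checked to be quasi-strict. It then uses a property of quasi-strict equilibria [2] to control the supports of all other equilibria. Finally, it verifies the learning sequence through five case formulas for the cumulative payoffs, whose inductive proof is left to the reader. We replace the first two steps by the choice of a least index. By guarding the opening action like all the others, we reduce the third to a single count of wins and losses. We obtain the same $2^k$ rounds, with $2k$ actions instead of $2k+1$.

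Later lower bounds for constant-sum games concern the asymptotic decay of the duality gap, a different quantity from the time until an equilibrium action first appears. Daskalakis and Pan [5] use adversarial tie-breaking, while Wang [9] and Abernethy et al. [1] avoid ties after the first round. For common payoff games, Panageas et al. [6] prove a super-exponential bound under arbitrary tie-breaking, using payoffs that grow with the number of actions. Our proofs use none of these results.

## 3 Preliminaries

A *symmetric constant-sum game* is given by a skew-symmetric matrix $P$. Both players have the same actions, and a player who chooses $a$ against $b$ receives $p_{ab}=-p_{ba}$. It is a *win-lose-tie game* if all entries lie in $\{-1,0,1\}$. We say that $a$ *beats*, *ties with*, or *loses to* $b$ if $p_{ab}$ is $1$, $0$, or $-1$, respectively.

A *strategy* is a probability distribution over actions, and a *Nash equilibrium* is a pair of strategies each of which maximizes expected payoff against the other. An *equilibrium action* is one that has positive probability in some Nash equilibrium. In a symmetric constant-sum game, either player can obtain payoff zero by copying the other's strategy. As the two payoffs sum to zero, both are zero in equilibrium. Hence

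$$\text{no action has positive payoff against an equilibrium strategy.}\tag{1}$$

When a game is played repeatedly, the *score* of an action is the sum of its payoffs against the opponent's choices so far. A *learning sequence* of FP is a sequence of rounds in each of which both players simultaneously choose an action of maximum score. All scores are initially zero, so the first round is arbitrary. In a symmetric game, the players have identical scores for as long as they make identical choices.

## 4 Results

We begin with the main theorem, whose proof uses nothing beyond (1). The remaining two subsections are supplementary.

### 4.1 Symmetric Constant-Sum Win-Lose-Tie Games

**Theorem 1** (Brandt et al. [3])**.** *For every $k\ge 2$, there is a symmetric constant-sum win-lose-tie game with $2k$ actions in which FP may run for $2^k$ rounds without either player choosing an equilibrium action.*

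*Proof.* The actions are $a^1,\dots,a^k$ and their guards $b^1,\dots,b^k$. Action $a^1$ loses to $a^2,\dots,a^k$, and for every $i$,

$$b^i \text{ beats } a^i \text{ and loses to } a^1,\dots,a^{i-1}.\tag{2}$$

All other pairs tie. Figure 1 shows the case $k=3$.

Suppose that a strategy gives positive probability to some $a^i$, and take the least such $i$. Against this strategy, $b^i$ sometimes wins and never loses. By (1), therefore, none of $a^1,\dots,a^k$ is an equilibrium action.

Now let both players choose

$$a^1,\ \underbrace{a^2,a^2}_{2},\ \underbrace{a^3,\dots,a^3}_{4},\ \dots,\ \underbrace{a^k,\dots,a^k}_{2^{k-1}}.$$

Against this sequence, each of $a^2,\dots,a^k$ wins the first round and ties all others, so its score stays at $1$. No action ever has a higher score: $a^1$ never wins, and $b^i$ loses $2^{i-1}-1$ rounds before its only $2^{i-1}$ wins. Thus $a^2,\dots,a^k$ have maximum score after each of these $2^k-1$ rounds. The sequence is therefore a learning sequence, and it remains one if we append one more round of $a^k$. □

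| | $a^1$ | $a^2$ | $a^3$ | $b^1$ | $b^2$ | $b^3$ |
|---|---|---|---|---|---|---|
| $a^1$ | 0 | −1 | −1 | −1 | 1 | 1 |
| $a^2$ | 1 | 0 | 0 | 0 | −1 | 1 |
| $a^3$ | 1 | 0 | 0 | 0 | 0 | −1 |
| $b^1$ | 1 | 0 | 0 | 0 | 0 | 0 |
| $b^2$ | −1 | 1 | 0 | 0 | 0 | 0 |
| $b^3$ | −1 | −1 | 1 | 0 | 0 | 0 |

**Fig. 1.** The game of Theorem 1 for $k=3$. Entries are the payoffs of the row player.

Our game has several equilibria, and the proof covers all of them. The text preceding Theorem 3 in [3] calls the equilibrium of the original game unique, but this is not part of the theorem and does not hold there either. In Figure 3 of that paper no action beats $a^6$, so $(a^6,a^6)$ is a second equilibrium.

Theorem 1 is best possible in the sense that it cannot hold for all ways of breaking ties, whatever the initial actions. To see this, we use a theorem of Tucker [8]: for every real skew-symmetric matrix $P$, there is a probability vector $s$ with $Ps\le 0$ and $s-Ps>0$ in every component. The first inequality says that $(s,s)$ is an equilibrium. If a player opens with an action $a$ that is not an equilibrium action, then $s_a=0$ and hence $(Ps)_a<0$. In a win-lose-tie game, some action in the support of $s$ therefore has payoff $1$ against $a$. No payoff is larger, so the opponent may choose this equilibrium action in round two.

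### 4.2 Symmetric Constant-Sum Games with Bounded Integer Payoffs

Brandt et al. asked whether their theorem for constant payoffs can be made as strong as their results for arbitrary payoffs, which do not depend on tie-breaking. We have just seen that this is impossible for symmetric constant-sum win-lose-tie games. With slightly larger payoffs, however, the same guards give a bound without any ties. We end each long block with a single round of an auxiliary action, a device similar to the endpoint actions of Abernethy et al. [1].

**Theorem 2.** *For every $k\ge 1$, there is a symmetric constant-sum game with $4k$ actions and payoffs in $\{-3,\dots,3\}$, together with an initial action profile, such that every learning sequence starting from this profile avoids all equilibrium actions for $2^k$ rounds.*

*Proof.* Take the actions $c^1,d^1,\dots,c^k,d^k$, listed in this order, and add a guard for each as in (2). Let the payoff of $d^i$ against $c^j$ be $3$ if $j=i$, $-2$ if $j=i+1$, and $2$ otherwise. All remaining pairs tie. The least-index argument above uses only the payoffs of the guards, so no $c^i$ or $d^i$ is an equilibrium action.

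Define $n_i=i+1+n_1+\dots+n_{i-1}$. Then $n_1=2$ and $n_{i+1}=2n_i+1$, so $n_k\ge 2^k$. Consider the sequence of $k$ stages in which stage $i$ consists of one round of $c^i$ followed by $n_i$ rounds of $d^i$. It suffices to show that this sequence is forced once both players start with $c^1$. After any round of stage $i$, the scores are as follows.

- Every guard has score at most $1$, because each block of equal actions is at most one round longer than everything before it.
- Action $d^i$ has score $2i+1$. Action $d^j$ has score $2i$ if $j>i$, and $2i-3$ if $j<i$.
- Action $c^1$ has score at most $0$. The score of $c^{j+1}$ is at most $0$ until the block of $d^j$ begins. During that block it rises in steps of two to $2(n_j-n_1-\dots-n_{j-1})=2j+2$, and it does not rise afterwards. It is thus at most $2i$, unless $j=i$ and stage $i$ has just ended, in which case it is $2i+2$.

Hence $d^i$ is the unique best response until stage $i$ is complete. At that point, if $i<k$, the unique best response is $c^{i+1}$. □

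### 4.3 Games with Arbitrary Payoffs

For completeness, we include the two remaining results of Brandt et al. [3, Theorems 1 and 2]. Their proofs were already short, and we only adapt them to integer payoffs. A game has *common payoffs* if both players always receive the same amount, in which case it is also an identical interest game and a potential game. It is *non-degenerate* if no strategy has more pure best responses than there are actions in its support.

**Theorem 3** (Brandt et al. [3])**.** *For every $k\ge 2$, there are a symmetric constant-sum $3\times3$ game and a non-degenerate $2\times 3$ common payoff game, both of size $O(k)$ and solvable by iterated strict dominance, in which FP avoids all equilibrium actions for $2^k$ rounds from a suitable initial profile, however ties are broken.*

*Proof.* Let $N=2^k$, and take the respective payoff matrices

$$\begin{pmatrix}0&-N&-1\\ N&0&-1\\ 1&1&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}N&N+1&0\\ 0&N+2&N+3\end{pmatrix}.$$

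In both games, let each player start with the first action.

In the first game, strict dominance removes action 1 and then action 2 for both players, so only action 3 is an equilibrium action. After one round of action 1 and $r-1$ rounds of action 2, the scores are $(-N(r-1),N,r)$. Action 2 is therefore forced in rounds $2,\dots,N$.

In the second game, strict dominance removes column 1, row 1, and column 2, in this order. The game is non-degenerate, because every pure strategy has a unique best response and column 1 is never a best response. Column 2 is the unique best response to row 1. The lead of row 1 over row 2 is $N$ after the first round and shrinks by one with each play of column 2. Row 1 and column 2 are therefore forced in rounds $2,\dots,N$. □

## 5 Conclusion

We have derived the exponential lower bound for FP in symmetric constant-sum win-lose-tie games from two properties of guards. They exclude the guarded actions from every equilibrium, and they take exponentially long to recover from their early losses. Neither property depends on the payoffs among the guarded actions, which is why the argument also yields a bound without ties for payoffs in $\{-3,\dots,3\}$. No bound independent of tie-breaking exists for payoffs in $\{-1,0,1\}$. We have not determined how FP behaves on that class when ties are broken at random.
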